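# A note on the normal approximation of rearranged regression estimates without derivative conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Birke and Dette (2008) proved asymptotic normality of the monotone regression estimate of Dette, Neumeyer and Pilz (2006) at points where a strictly increasing, continuously differentiable regression function has a positive derivative. We show that neither differentiability, nor a positive slope, nor monotonicity is needed. Let $h_r$ and $h_d\ge0$ be the bandwidths of the regression step and the density step, and put $S=h_d+(nh_r)^{-1/2}$. We assume four error moments, a design density and a variance bounded above and below, and mild conditions on the kernels. The estimate is then within Kolmogorov distance
$$C\{(h_r\log n/S)^{1/2}+(nh_r^2)^{-1/2}\log n\}$$
of a normal law whose centre includes the bias. This holds uniformly over regression functions with a given Lipschitz constant and over points bounded away from the boundary. Conditionally on the design, versions hold for continuous functions, under a bandwidth condition involving the modulus of continuity, and for functions of bounded variation outside a small set of points.

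We also prove a converse for density kernels of Epanechnikov type, when $nh_r^3=O(1)$ and $\log n=o(\sqrt n\,h_r)$. Asymptotic normality then holds uniformly over the non-decreasing functions with a given Lipschitz constant if and only if $h_r\log n=o(S)$. If moreover $S\log n=O(h_r^{2/3})$, the worst-case distance from the normal family has exact order $\min\{1,(h_r\log n/S)^{1/2}\}$.

AMS Subject Classification: 62G05, 62G20, 60F05

Keywords and Phrases: monotone estimation, non-decreasing rearrangements, Berry–Esseen bound, flat regions, Nadaraya–Watson estimate

## 1 Introduction

Dose response curves, growth curves and cost functions are often known to be monotone, although no parametric form is available. Such curves may have plateaus, thresholds and kinks at unknown positions. A distributional approximation for a monotone estimate is therefore most useful if its validity does not depend on the local shape of the curve. Much of the literature concerns monotone least squares and its smoothed versions [see e.g. Brunk (1955), Mammen (1991), and Han and Kato (2022) for rates of approximation by the non-normal limit laws]. Another approach is to rearrange an unconstrained estimate [see e.g. Chernozhukov, Fernández-Val and Galichon (2009)].

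Dette, Neumeyer and Pilz (2006) proposed a smooth rearrangement, the density regression estimate, and proved its asymptotic normality for twice continuously differentiable regression functions. Birke and Dette (2008, Theorem 3.4) reduced the smoothness to one continuous derivative. They require a strictly increasing function with a positive derivative at the point of interest, and a density bandwidth $h_d$ of larger order than the regression bandwidth $h_r$.

Related results also prescribe the local shape. Chernozhukov, Fernández-Val and Galichon (2010) differentiate the rearrangement map at continuously differentiable curves. Anevski and Fougères (2019) obtain rearranged Gaussian processes with drift as limits at a critical bandwidth, including cases with vanishing derivatives. Dette and Wu (2019) prove normal limits for a smoothed excess measure, which corresponds to the inverse of the estimate, at critical levels of finite order. Flat targets were treated recently by Dette, Kroll and Volgushev (2026). They prove a functional limit theorem at rate $\sqrt n$ for the rearranged histogram of the uniform density, and anticipate similar results in regression. The Gaussian term in our centring (2.3) is the analogue of their additional centring term.

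This note makes two contributions. First, we prove one Berry–Esseen bound which covers positive slopes, vanishing slopes, plateaus, the transitions between them, and points without a derivative. Second, we show that its bandwidth condition and its leading term cannot be improved in the ranges stated in Theorem 3.3. For example, let $h_r\asymp n^{-1/3}$. The condition $h_d/(h_r\log n)\to\infty$, which Birke and Dette (2008, Remark 3.6) use as a sufficient condition at regular points, is then necessary and sufficient for normality uniformly over monotone Lipschitz functions.

Section 2 defines the estimate and its standardization. The results are stated in Section 3 and illustrated in Section 4. The proofs are in the Appendix.

## 2 Monotone smoothing as a quantile problem

Consider the model
$$Y_i=m(X_i)+\sigma(X_i)\varepsilon_i,\qquad i=1,\dots,n,\tag{2.1}$$
with $n\ge3$ and $X_i\in[0,1]$. Let $\hat m(v)=\sum_iW_i(v)Y_i$ be a linear smoother with bandwidth $h_r\in[1/n,1]$. For a symmetric density $K_d$ and $h_d\in(0,1]$, put
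$$\hat m_I^{-1}(t)=\frac1{h_d}\int_0^1\int_{-\infty}^tK_d\Big(\frac{\hat m(v)-u}{h_d}\Big)du\,dv,\qquad \hat m_I(x)=\inf\{t:\hat m_I^{-1}(t)\ge x\}.\tag{2.2}$$
We also allow $h_d=0$. In that case $\hat m_I^{-1}(t)=\int_0^11\{\hat m(v)\le t\}dv$, and $\hat m_I$ is the ordinary rearrangement.

Let $U$ be uniform on $[0,1]$, let $V$ have density $K_d$, and let $Z$ be standard normal, with distribution function $\Phi$ and density $\varphi$. These variables are independent of each other and of the data. Given the data, $\hat m_I(x)$ is the $x$-quantile of $\hat m(U)+h_dV$.

For a given design, the mean and variance of $\hat m(v)$ are
$$\mu_v=\sum_iW_i(v)m(X_i),\qquad s_v^2=\sum_iW_i^2(v)\sigma^2(X_i).$$
We standardize the estimate by means of
$$H(t)=P(\mu_U+s_UZ+h_dV\le t),\qquad\theta=H^{-1}(x),\qquad\tau=\frac{\{\operatorname{Var}\hat m_I^{-1}(\theta)\}^{1/2}}{H'(\theta)},\tag{2.3}$$
all computed for that design. Finally, put
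$$s=(nh_r)^{-1/2},\qquad S=h_d+s,\qquad\beta=\frac{\log n}{\sqrt n\,h_r}.$$
The scale $S$ measures the smoothing in the response direction. It is supplied partly by $K_d$ and partly by the noise in $\hat m$.

## 3 An asymptotic analysis without derivatives

Let $A\ge1$ be a constant. Conditions (V1) and (W1) below are assumed throughout. Conditions (V2) and (V3) describe two alternative designs.

**(V1)** The errors are i.i.d. and independent of the design, with $E\varepsilon_1=0$, $E\varepsilon_1^2=1$ and $E\varepsilon_1^4\le A$. The function $\sigma$ is measurable and $A^{-1}\le\sigma\le A$.

**(V2)** The design is fixed, and every interval of length $h_r$ contains at most $Anh_r$ design points. The weights are measurable, and for all $v\in[0,1]$
$$\sum_iW_i(v)=1,\qquad|W_i(v)|\le A(nh_r)^{-1}1\{|X_i-v|\le h_r\}.$$

**(V3)** The $X_i$ are i.i.d. with a density $f$ satisfying $A^{-1}\le f\le A$, and $\hat m$ is the Nadaraya–Watson estimate (set to zero where its denominator vanishes). Its kernel $K_r$ vanishes outside $[-1,1]$, integrates to one and has total variation at most $A$. For all $v\in[0,1]$,
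$$\bar f(v):=\frac1{h_r}\int_0^1K_r\Big(\frac{u-v}{h_r}\Big)f(u)du\ge A^{-1}.$$

**(W1)** $K_d$ is a bounded symmetric density which vanishes outside $[-1,1]$ and is bounded away from zero on compact subsets of $(-1,1)$.

**(W2)** $K_d$ is Lipschitz on $\mathbb R$, and $K_d(u)\ge c(1-|u|)$ for some $c>0$.

The bound on $\bar f$ keeps the denominator of $\hat m$ away from zero. It holds, for suitable $A$ and $h_r\le1/2$, for every non-negative kernel with mass on both sides of the origin. Signed weights are allowed. Condition (W2) is what we mean by Epanechnikov type.

Write $\omega(w)=\sup_{|u-v|\le w}|m(u)-m(v)|$, and let $\mathrm{TV}(m)$ be the total variation of $m$. The first result does not assume that $m$ is monotone.

**Theorem 3.1.** *Assume (V1), (V2), (W1), and let $\delta\in(0,1/2)$. There are constants $c_0,C>0$, depending only on $A,K_d,\delta$, with the following property. Let $w\in(0,1]$, put $\eta=(h_r\log n/w)^{1/2}$, and suppose that $\eta+\beta\le c_0$. Then*
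$$\sup_z\Big|P\Big(\frac{\hat m_I(x)-\theta}\tau\le z\Big)-\Phi(z)\Big|\le C(\eta+\beta),\qquad\frac1{C\sqrt n}\le\tau\le\frac C{\sqrt{nw}}\tag{3.1}$$
*in each of the following cases:*

*(a) for all $x\in[\delta,1-\delta]$, if $m$ is continuous and $\omega(w)\le c_0S$;*

*(b) for all $x\in(0,1)$ outside a set of measure at most $\delta+Cw\,\mathrm{TV}(m)/S$, if $m$ has bounded variation.*

*For normal errors, $\beta$ may be replaced by zero.*

For Lipschitz functions and a random design, the standardization can be taken non-random. Under (V3) define
$$\bar\mu_v=\frac1{h_r\bar f(v)}\int_0^1K_r\Big(\frac{u-v}{h_r}\Big)m(u)f(u)du,\qquad\bar s_v^2=\frac1{nh_r^2\bar f^2(v)}\int_0^1K_r^2\Big(\frac{u-v}{h_r}\Big)\sigma^2(u)f(u)du.$$
Let $\bar H$ be the distribution function of $\bar\mu_U+\bar s_UZ+h_dV$, and put $\bar\theta=\bar H^{-1}(x)$.

**Theorem 3.2.** *Assume (V1), (V3), (W1), and let $L>0$ and $\delta\in(0,1/2)$. For every $L$-Lipschitz function $m$ and every $x\in[\delta,1-\delta]$ there is a non-random $\bar\tau>0$ such that*
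$$\sup_z\Big|P\Big(\frac{\hat m_I(x)-\bar\theta}{\bar\tau}\le z\Big)-\Phi(z)\Big|\le C\Big\{\Big(\frac{h_r\log n}S\Big)^{1/2}+\beta\Big\},\tag{3.2}$$
*where $C$ depends only on $A,K_d,L,\delta$.*

The logarithm in the first term cannot be removed by any other standardization. Let $\mathcal M_L$ be the class of non-decreasing $L$-Lipschitz functions on $[0,1]$, and put
$$\Delta_n(x)=\sup_{m\in\mathcal M_L}\ \inf_{a\in\mathbb R,\ \nu>0}\ \sup_t\Big|P_m(\hat m_I(x)\le t)-\Phi\Big(\frac{t-a}\nu\Big)\Big|.$$

**Theorem 3.3.** *Assume (V1), (V3), (W1), (W2) and $nh_r^3=O(1)$. Fix $x\in(0,1)$ and $L>0$.*

*(a) If $S\log n=O(h_r^{2/3})$, then*
$$\Delta_n(x)\asymp\min\Big\{1,\Big(\frac{h_r\log n}S\Big)^{1/2}\Big\}\qquad(n\to\infty).$$

*(b) If $\beta\to0$, then $\Delta_n(x)\to0$ if and only if $h_r\log n=o(S)$.*

When the density step dominates the noise, the variance has a closed form in the following cases.

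**Theorem 3.4.** *Assume (V1), (V3), (W1), (W2), with $f$ and $\sigma$ continuous. Let $m\in\mathcal M_L$ and $x\in(0,1)$ be fixed, and suppose that*
$$h_d\to0,\qquad\beta\to0,\qquad h_r\log n+s\sqrt{\log n}=o(h_d).\tag{3.3}$$

*(a) If $m(v)-m(x)=(a+o(1))\operatorname{sign}(v-x)|v-x|^\alpha$ as $v\to x$, with $a>0$ and $\alpha\ge1$, then*
$$\sqrt{nh_d^{1/\alpha}}\,(\hat m_I(x)-\bar\theta)\xrightarrow{\mathcal D}\mathcal N\Big(0,\frac{\sigma^2(x)a^{1/\alpha}}{f(x)}\,\frac{\int K_d^2(|u|^\alpha)du}{\{\int K_d(|u|^\alpha)du\}^2}\Big).$$

*(b) If $\{v:m(v)=m(x)\}=[x_1,x_2]$ with $x_1<x<x_2$, then*
$$\sqrt n\,(\hat m_I(x)-\bar\theta)\xrightarrow{\mathcal D}\mathcal N\Big(0,\frac1{(x_2-x_1)^2}\int_{x_1}^{x_2}\frac{\sigma^2(v)}{f(v)}dv\Big).$$

**Remark 3.5.** The bandwidth conditions of Birke and Dette (2008) imply $nh_r^3=O(1)$, $h_d=O(n^{-1/4})$ and $\log n=o(nh_r^2h_d)$. These give (3.3), because
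$$\frac{h_r\log n}{h_d}=nh_r^3\frac{\log n}{nh_r^2h_d},\qquad\frac{s^2\log n}{h_d^2}=\frac{h_r}{h_d}\,\frac{\log n}{nh_r^2h_d},\qquad\beta^2=o(h_d\log n).$$
Their kernels $K_d$ are smooth and concave on $[-1,1]$ and vanish at $\pm1$, so they satisfy (W1) and (W2). Thus, given the bound on $\bar f$, Theorem 3.2 extends their conclusion to every Lipschitz function and every interior point, with no further condition on the bandwidths. The case $\alpha=1$ of Theorem 3.4 gives their rate $\sqrt{nh_d}$ and their variance $\sigma^2(x)m'(x)f(x)^{-1}\int K_d^2$.

**Remark 3.6.** As in their theorem, the centring includes a bias that need not be negligible. We express it through a quantile rather than an expansion. For $m\in\mathcal M_L$ and $x\in[\delta,1-\delta]$,
$$|\bar\theta-m(x)|\le h_d+C(h_r+s\sqrt{\log n}).$$
Indeed, $\bar\mu_U+\bar s_UZ+h_dV$ differs from $m(U)$ by at most such an amount, outside an event of probability $\min\{\delta/2,1/n\}$.

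## 4 Some examples

**Example 4.1 (irregular functions).** Suppose that $\beta\to0$, $h_r\log n\to0$ and $\omega(h_r\log n)=o(S)$. Since $\omega$ is subadditive, Theorem 3.1(a) applies with $w=a_nh_r\log n$, where $a_n\to\infty$ slowly. This gives asymptotic normality at every interior point for any continuous function, such as the Cantor function or a nowhere differentiable one.

If $m$ is any bounded monotone function, possibly with a dense set of jumps, take $w=(Sh_r\log n)^{1/2}$ in part (b). When $\beta\to0$ and $h_r\log n=o(S)$, the distance in (3.1) tends to zero in Lebesgue measure as a function of $x$.

**Example 4.2 (the threshold).** In the setting of Theorem 3.3, let $h_r\asymp n^{-1/3}$ and $h_d=\alpha_nn^{-1/3}$ with $1\le\alpha_n\le n^{1/9}/\log n$. Then
$$\Delta_n(x)\asymp\min\{1,(\log n/\alpha_n)^{1/2}\}.$$
In particular, $h_d/h_r\to\infty$ does not suffice for uniform normality. For $h_d=0$, the condition in Theorem 3.3(b) reads $nh_r^3\log^2n\to0$.

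The lower bound uses the functions $L(v-a_n)_+$, with $a_n$ just to the left of $x$. Rare high values of $\hat m$ on the plateau are moved past $x$ by the rearrangement. Their total length changes by a constant factor when the level changes by $s/\sqrt{\log n}$, while the estimate fluctuates on the scale $(nS)^{-1/2}$. The ratio of these two scales is the first term in (3.2).

**Example 4.3 (the second term).** Take $m=0$, $\sigma=1$, $h_d=0$ and errors equal to $\pm1$ with equal probability. Let $\hat m$ be a regressogram with an odd number $k=1/h_r$ of cells, each containing the same even number $N=nh_r$ of points. Then $\hat m_I(1/2)$ is the median of $k$ independent symmetric variables, each with an atom of order $N^{-1/2}$ at zero. The median therefore has an atom of order $\min\{1,\sqrt{k/N}\}=\min\{1,(nh_r^2)^{-1/2}\}$. Hence the term $\beta$ in Theorem 3.1 is needed, up to its logarithm.

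## Appendix

Write $h=h_r$, $b=h_d$, $\hat H=\hat m_I^{-1}$, $p=H'$ and $\rho^2(t)=\operatorname{Var}\hat H(t)$. The letters $c,C$ denote positive constants that may change from line to line. As for sample quantiles [see e.g. Reiss (1974)], we use the equivalence
$$\hat m_I(x)\le t\iff\hat H(t)\ge x.$$

We quote three results, in which all constants are absolute.

**(Q1)** If the $\xi_i$ are independent and centred with $\sum E\xi_i^2\le\nu$, then for $y>0$
$$P\Big(\Big|\sum\xi_i\Big|\ge y\Big)\le Cy^{-4}\sum E\xi_i^4+2e^{-cy^2/\nu}.$$
This is the Fuk–Nagaev inequality [Nagaev (1979), Corollary 1.8].

**(Q2)** Let the $\xi_i$ be independent centred vectors in $\mathbb R^2$ whose sum has identity covariance. On every convex set, the law of the sum differs from the standard normal law by at most $C\sum E\|\xi_i\|^3$ [Bentkus (2005); Raič (2019), Theorem 1.1].

**(Q3)** Let the $\xi_i$ be centred and 1-dependent with $\operatorname{Var}\sum\xi_i=1$. The Kolmogorov distance of the sum from $\Phi$ is at most $C\sum E|\xi_i|^3$ [Shergin (1979); Chen and Shao (2004), Theorem 2.6].

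### Proof of Theorem 3.1

The proof rests on five lemmas. Put $\Lambda=C_0\sqrt{\log n}$, where $C_0=C_0(A)$ is sufficiently large; in particular $\varphi(\Lambda)\le n^{-4}$. Put $\gamma=s$, so that $\beta=\gamma h^{-1/2}\log n$. For the assertion about normal errors, take $\gamma=n^{-2}$ instead and define $\beta$ by the same formula. In that case $\beta\le\eta$.

By (V2) and the Cauchy–Schwarz inequality, $\sum_i|W_i(v)|\le2A^2$ and $cs\le s_v\le Cs$. Also $n^{-1/2}\le s\le1$. Define
$$\Sigma_v=\frac{\hat m(v)-\mu_v}{s_v},\qquad T_v=\frac{t-\mu_v-bV}{s_v},\qquad I_v(t)=P_V(\Sigma_v\le T_v),\qquad g_v(t)=\frac{E\varphi(T_v)}{s_v},$$
where $P_V$ integrates over $V$ only. Then
$$\hat H=\int_0^1I_v\,dv,\qquad H=\int_0^1E\Phi(T_v)\,dv,\qquad p=\int_0^1g_v\,dv.$$

For every measurable $\psi\ge0$,
$$E\psi(T_v)\le C(s/S)\Big(\sup\psi+\int\psi\Big).\tag{A.1}$$
This is trivial for $b\le s$. For $b>s$, the density of $T_v$ is at most $Cs/b$.

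If $R_v$ is a function of $v$ and $\Sigma_v$, then $R_u$ and $R_v$ are independent for $|u-v|>2h$. Hence
$$\operatorname{Var}\int_0^1R_v\,dv\le4h\int_0^1\operatorname{Var}R_v\,dv.\tag{A.2}$$

**Lemma A.1.** *Let $\Sigma=\sum a_i\varepsilon_i$ and $\Gamma=\sum l_i\varepsilon_i$, where $\sum a_i^2=1$, $\sum l_i^2\le C(A)$ and $|a_i|+|l_i|\le C(A)s$. Suppose that $\gamma\Lambda^3$ is sufficiently small, and put $e(y)=\gamma^2\Lambda^4\min\{1,(\Lambda/y)^4\}$. Then*

*(a) $P(|\Sigma|\ge y)+P(|\Gamma|\ge y)\le C\gamma^2y^{-4}$ for $y\ge\Lambda$;*

*(b) $|P(\Sigma\le y)-\Phi(y)|\le C\gamma\Lambda^2\varphi(y)+Ce(y)$ for all $y$, and $P(|\Sigma|\ge y)\le CP(|Z|\ge y)+Ce(y)$ for $y\ge0$;*

*(c) $|E[\Gamma1\{\Sigma\le y\}]+\operatorname{Cov}(\Gamma,\Sigma)\varphi(y)|\le C\gamma\Lambda\min\{1,(\Lambda/y)^2\}$ for all $y$.*

*Proof.* For normal errors the differences in (b) and (c) vanish, and (a) follows from the choice of $C_0$. So let $\gamma=s$. The sums of fourth moments are $O(\gamma^2)$, and (a) follows from (Q1).

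For (b) it suffices, by (a) and by replacing $\Sigma$ with $-\Sigma$, to consider $0\le y\le\Lambda$. We use Cramér's tilting argument. Put $\xi_i=a_i\varepsilon_i1\{|a_i\varepsilon_i|\le1/\Lambda\}$ and $\Psi(\lambda)=\sum\log Ee^{\lambda\xi_i}$. The moment assumption gives
$$P\Big(\sum\xi_i\ne\Sigma\Big)\le C\gamma^2\Lambda^4,\qquad|\Psi'(0)|+|\Psi''(0)-1|\le C\gamma^2\Lambda^3\le C\gamma.$$
For $0\le\lambda\le\Lambda$, the densities $e^{\lambda\xi_i}/Ee^{\lambda\xi_i}$ are uniformly bounded. Hence $|\Psi'''(\lambda)|\le C\sum E|\xi_i|^3\le C\gamma$.

Under the law tilted with $\lambda=y$, the variable $R=\sum\xi_i-y$ has mean $O(\gamma(1+y)^2)$ and variance $1+O(\gamma(1+y))$. By the classical Berry–Esseen theorem, its Kolmogorov distance from $\Phi$ is $O(\gamma(1+y)^2)$. The function $u\mapsto e^{-yu}1\{u>0\}$ has total variation at most two and standard normal expectation $e^{y^2/2}\Phi(-y)$. Since $\Psi(y)=y^2/2+O(\gamma(1+y)^3)$,
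$$P\Big(\sum\xi_i>y\Big)=e^{\Psi(y)-y^2}E_{\rm tilt}\big[e^{-yR}1\{R>0\}\big]=\Phi(-y)+O\big(\gamma(1+y)^2\varphi(y)\big).$$
Both parts of (b) follow, using $\varphi(y)\le C(1+y)\Phi(-y)$ for the second.

For $|y|\ge\Lambda$, (c) follows from (a), $E\Gamma=0$ and the Cauchy–Schwarz inequality. For $|y|\le\Lambda$, put $\Gamma'=\Gamma+Z$. The covariance matrix of $(\Sigma,\Gamma')$ has bounded trace and determinant at least one. Split $Z$ into sufficiently many independent normal summands. By (Q2), quadrant probabilities of $(\Sigma,\Gamma')$ differ by $O(\gamma)$ from those of the centred normal vector with the same covariance. Now
$$E[\Gamma1\{\Sigma\le y\}]=\int_0^\infty\{P(\Sigma\le y,\Gamma'>u)-P(\Sigma\le y,\Gamma'<-u)\}du.$$
Passing to the normal vector changes the integral over $u\le2\Lambda$ by $O(\gamma\Lambda)$, and the rest by $O(\gamma^2)$, according to (a). For the normal vector the integral equals $-\operatorname{Cov}(\Gamma,\Sigma)\varphi(y)$. $\square$

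The regression function enters the proof through one property only. Given $q\in[1/2,1)$ and $M>0$, say that a level $t$ *has a window* if there is an interval $J\subset[0,1]$ of length $w$ such that
$$|t-\mu_v|\le qb+Ms\qquad\text{for all }v\in J.$$

**Lemma A.2.** *Let $h\le w\le1$ and $B\ge1$. There are constants $c_1$ and $q$ depending on $A,K_d,\delta$, and $M$ depending also on $B$, such that $H^{-1}(x)$ has a window*

*(a) for all $x\in[\delta,1-\delta]$, if $m$ is continuous and $\omega(w)\le c_1b+Bs$;*

*(b) for all $x$ outside a set of measure at most $\delta+w\,\mathrm{TV}(m)/(c_1S)$, if $m$ has bounded variation.*

*Proof.* Choose $q_0\in(0,1)$ and $M_0$ with $P(|s_UZ+bV|>q_0b+M_0s)<\delta$. Put
$$q=\frac{1+q_0}2,\qquad c_1=\frac{q-q_0}{16A^2},\qquad M=M_0+16A^2B,\qquad d=c_1b+Bs.$$
Call $u$ good if the oscillation of $m$ on $[u-2w,u+2w]\cap[0,1]$ is at most $4d$. Then $|\mu_v-m(u)|\le8A^2d$ for $|v-u|\le w$. Thus, for good $u$, every level within $d'=q_0b+M_0s+8A^2d$ of $m(u)$ has a window.

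Let $\Theta=\mu_U+s_UZ+bV$. Outside an event of probability less than $\delta$, we have $|\Theta-m(U)|\le d'$ whenever $U$ is good.

In case (a) every $u$ is good. So $\Theta$ lies in $[\min m-d',\max m+d']$ with probability greater than $1-\delta$, and this interval contains $H^{-1}(x)$. By continuity, each of its points is within $d'$ of a value of $m$.

In case (b) the oscillation integrates over $u$ to at most $4w\,\mathrm{TV}(m)$. Hence $U$ fails to be good with probability at most $w\,\mathrm{TV}(m)/d$. The assertion follows because $H(\Theta)$ is uniform and $d\ge c_1S$. $\square$

In Lemmas A.3–A.5 we assume that
$$\theta\text{ has a window }J,\qquad8A^2h\le w\le1,\qquad\beta\le1,\qquad\gamma\Lambda^3\le c_2\sqrt w,\tag{A.3}$$
with $c_2$ sufficiently small. Constants may depend on $q$ and $M$. Since $\gamma\Lambda^3/\sqrt w=C_0^3\beta\eta$, Lemma A.2 shows that (A.3) holds in both cases of Theorem 3.1 when $c_0$ is small. Condition (A.3) itself does not require $\eta$ to be small.

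**Lemma A.3.** *Let $|t-\theta|\le s$, and put $\rho_0(t)=n^{-1/2}\max\{p(t),\sqrt w/S\}$. Then*
$$p(t)\ge cw/S,\qquad|p'(t)|\le C\Lambda p(t)/s,\tag{A.4}$$
$$|E\hat H(t)-H(t)|\le C\beta\rho_0(t),\tag{A.5}$$
$$c\rho_0^2(t)\le\rho^2(t)\le Cp(t)/(nS).\tag{A.6}$$

*Proof.* We first show that $g_v(t)\ge c/S$ for $v\in J$. If $b\le s$, this holds because $|T_v|\le C$. If $b>s$, choose $u_0\in[-q,q]$ with $|t-\mu_v-bu_0|\le(M+1)s$. By (W1), the event $\{|V-u_0|\le s/b\}$ has probability at least $cs/b$, and $|T_v|\le C$ on it. This proves the claim. Consequently $p(t)\ge cw/S\ge c/n$. The second part of (A.4) now follows from $|\varphi'(y)|\le\Lambda\varphi(y)+\Lambda\varphi(\Lambda)$.

Lemma A.1(b) and (A.1) give
$$|E\hat H(t)-H(t)|\le C\gamma\Lambda^2s\{p(t)+\gamma\Lambda^3/S\}.$$
Since $\gamma\Lambda^2s=C_0^2\beta/\sqrt n$, this proves (A.5).

*Upper bound in (A.6).* Put $\pi(y)=P(|T_v|\le y)$. By the definition of $I_v$ and by (A.1),
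$$|I_v-P(T_v\ge0)|\le\pi(|\Sigma_v|),\qquad\pi(y)\le C(s/S)(1+y).\tag{A.7}$$
For $k=2,3$, let $T^*$ be the maximum of $k$ independent copies of $|T_v|$. Then $E\pi(|\Sigma_v|)^k=P(|\Sigma_v|\ge T^*)$, and likewise for $Z$. For $\psi\ge0$,
$$E\psi(T^*)\le kE[\psi(|T_v|)\pi(|T_v|)^{k-1}]\le C(s/S)^{k-1}E[(1+|T_v|)^{k-1}\psi(|T_v|)].$$
Take $\psi=e$, and apply Lemma A.1(b) and (A.1). This gives
$$E|I_v-EI_v|^k\le CE\pi(|Z|)^k+C(s/S)^k\gamma^2\Lambda^{4+k}.\tag{A.8}$$
Taking $k=2$ and $\psi(y)=P(|Z|\ge y)$ gives $E\pi(|Z|)^2\le C(s/S)E\varphi(T_v)$. By (A.2) and $hs^2=1/n$,
$$\rho^2(t)\le C\{p(t)+\gamma^2\Lambda^6/S\}/(nS).$$
The second summand is at most $Cp(t)$, by (A.3) and (A.4).

*Lower bound in (A.6).* Fix $v_0\in J$ and $\lambda\in\{0,1/w\}$. Put
$$\chi(v)=e^{-\lambda|v-v_0|},\qquad N=\sum_i\chi(X_i)\varepsilon_i/\sigma(X_i).$$
For $|X_i-v|\le h$ we have $|\chi(X_i)/\chi(v)-1|\le2h/w\le1/(4A^2)$. By (V2), it follows that
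$$\sum_iW_i(v)\chi(X_i)\ge\chi(v)/2,\qquad\operatorname{Var}N\le Cn\int_0^1\chi^2.$$
Apply Lemma A.1(c) to $\Sigma_v$ and
$$\Gamma=\frac s{\chi(v)}\sum_{|X_i-v|\le h}\frac{\chi(X_i)\varepsilon_i}{\sigma(X_i)},$$
and average over $y=T_v$ using (A.1). The remaining terms of $N$ are independent of $I_v$, so
$$-\operatorname{Cov}(I_v,N)\ge\tfrac12\chi(v)g_v(t)-C\chi(v)\gamma\Lambda^2/S.$$
Integration and the Cauchy–Schwarz inequality yield
$$C\rho(t)\Big(n\int_0^1\chi^2\Big)^{1/2}\ge\frac12\int_0^1\chi(v)g_v(t)dv-\frac{C\gamma\Lambda^2}S\int_0^1\chi.$$
For $\lambda=1/w$, we have $\int\chi^2\le\int\chi\le2w$ and $\int\chi g_v\ge cw/S$. Since $\gamma\Lambda^2$ is small, $\sqrt n\rho(t)\ge c\sqrt w/S$. For $\lambda=0$ we then obtain $p(t)\le C\sqrt n\rho(t)+C\sqrt w/S\le C\sqrt n\rho(t)$. $\square$

Put $\kappa=hs/S$. By (A.6),
$$\kappa/\rho(t)\le C\sqrt{h/w}\qquad(|t-\theta|\le s).\tag{A.9}$$

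**Lemma A.4.** *If $t=\theta+z\tau$ and $|t-\theta|\le s/\Lambda$, then*
$$|\rho(t)/\rho(\theta)-1|\le C(1+|z|)\sqrt{h/w}.$$

*Proof.* The differences $R_v=I_v(t)-I_v(\theta)$ all have the same sign. By (A.4), $p$ is comparable to $p(\theta)$ between $\theta$ and $t$. Hence (A.5) and (A.6) give
$$d:=\int_0^1E|R_v|dv=|E\hat H(t)-E\hat H(\theta)|\le C(1+|z|)\rho(\theta).$$

Suppose that $b\le s$. Since $0\le I_v\le1$, passing from $\theta$ to $t$ changes $\operatorname{Cov}(I_u,I_v)$ by at most $E|R_u|+E|R_v|$. These covariances vanish for $|u-v|>2h$, so $|\rho^2(t)-\rho^2(\theta)|\le Chd$. As $h\le2\kappa$, the assertion follows from (A.9).

Suppose that $b>s$. Then $|R_v|\le C|z|\tau/S$. By (A.2),
$$\{\rho(t)-\rho(\theta)\}^2\le\frac{Ch|z|\tau d}S\le C(1+|z|)^2\rho^2(\theta)\frac h{Sp(\theta)}.$$
Now use (A.4). $\square$

**Lemma A.5.** *Let $|t-\theta|\le s$. Then $\hat H(t)-E\hat H(t)=\sum_jD_j$, where the $D_j$ are centred, uncorrelated and 1-dependent, with $ED_j^2\le C\kappa^2$ and*
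$$\ell(t):=\rho^{-3}(t)\sum_jE|D_j|^3\le C\eta.\tag{A.10}$$
*Under (W2) we also have*
$$\ell(t)\le C\sqrt{h/w}\;\frac{p(t)+\gamma^2\Lambda^7/S}{nS\rho^2(t)}.\tag{A.11}$$

*Proof.* Let $\mathcal B_j=[2jh,2(j+1)h)$ for $j\in\mathbb Z$, and let $\mathcal F_j$ be generated by the errors with $X_i\in\mathcal B_j$. Put
$$\zeta_j=\int_{(\mathcal B_j+h)\cap[0,1]}(I_v-EI_v)dv,\qquad D_j=\zeta_{j-1}-E[\zeta_{j-1}\mid\mathcal F_{j-1}]+E[\zeta_j\mid\mathcal F_j].$$
This is the usual martingale decomposition [cf. Gordin (1969)]. The variable $\zeta_j$ depends only on the errors in blocks $j$ and $j+1$. Hence the $D_j$ are 1-dependent martingale differences with the required sum, and $\sum ED_j^2=\rho^2(t)$. At most $C/h$ of them are non-zero.

By (A.7), $|I_v-EI_v|\le C(s/S)(1+|\Sigma_v|)$, which gives $ED_j^2\le C\kappa^2$. Lemma A.1(a) gives $E(|\Sigma_v|-\Lambda)_+^3\le C\gamma^2$. By Jensen's inequality, $|D_j|\le C\kappa\Lambda+R_j$ for some $R_j\ge0$ with $ER_j^3\le C\kappa^3\gamma^2$. Thus $|D_j|^3\le2C\kappa\Lambda D_j^2+8R_j^3$, and
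$$\sum_jE|D_j|^3\le C\kappa\Lambda\rho^2(t)+C\kappa^3\gamma^2/h.$$
Since $\gamma^2/h\le\beta^2\le1$, (A.9) proves (A.10).

Now assume (W2), and fix $v$. Let $z$ be the minimum of $|T_v|$ over $V\in[-1,1]$, and put $y_0=1/(1+z)$. If $b>0$, then $|T_v|=z+b|V-u_0|/s_v$ for some $u_0\in[-1,1]$. Since $K_d(u)\asymp1-|u|$ on $[-1,1]$,
$$P(|V-u_0|\le y)\asymp y(1-|u_0|+y)\qquad(0<y\le2).$$
Consequently $\pi(z+y)\le C(1+y/y_0)^2\pi(z+y_0)$ for all $y\ge0$. This bound is trivial for $b=0$.

The function $\pi$ vanishes below $z$, and $\varphi(z+y)\le C\varphi(z)e^{-y/y_0}$. Therefore
$$E\pi(|Z|)^3\le C\varphi(z)\pi(z+y_0)^3\le C(s/S)^2E\varphi(T_v).$$
The last step uses $\varphi(z)\le C\varphi(z+y_0)$, and (A.1) for the indicator of $\{z\le|y|\le z+y_0\}$. Finally, Jensen's inequality gives $\sum E|D_j|^3\le Ch^2\int E|I_v-EI_v|^3dv$. Together with (A.8) and (A.9), this proves (A.11). $\square$

We can now complete the proof of Theorem 3.1. The bounds for $\tau$ follow from (A.4) and (A.6). They imply $\tau\Lambda/s\le C\eta$.

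Let $|z|\le c/\eta$ with $c$ sufficiently small, and put $t=\theta+z\tau$. Then $|t-\theta|\le s/\Lambda$. By (A.4)–(A.6),
$$E\hat H(t)-x=\rho(\theta)\{z+O(\eta z^2+\beta)\}.$$
Lemma A.4 now gives
$$y(z):=\frac{E\hat H(t)-x}{\rho(t)}=z+O\{\eta|z|(1+|z|)+\beta\}.$$
For small $c$ and $c_0$, the remainder is at most $|z|/2+1$ in absolute value. The mean value theorem therefore yields $|\Phi(y(z))-\Phi(z)|\le C(\eta+\beta)$. By (Q3) and (A.10),
$$|P(\hat H(t)\ge x)-\Phi(y(z))|\le C\eta.$$
This proves (3.1) for $|z|\le c/\eta$. The remaining $z$ are covered by monotonicity, because $\Phi(-c/\eta)\le C\eta$. $\square$

### Proof of Theorem 3.2

From now on $\gamma=s$, and $H,p,\rho,\theta,\tau$ and $E\hat H$ are conditional on the design. Put
$$\bar p=\bar H',\qquad\epsilon=hs\Lambda+s^2\Lambda^2.$$

**Lemma A.6.** *Assume (V3), let $m$ be $L$-Lipschitz, and let $\epsilon\Lambda/s=h\Lambda^2+s\Lambda^3$ be sufficiently small. There is a set $\Omega_n$ of designs, of probability at least $1-1/n$, on which (V2) holds with a larger constant $A$. On $\Omega_n$, if $\theta$ has a window of length $w\ge h$, then $|\bar\theta-\theta|\le C\epsilon$ and*
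$$|\bar H(t)-H(t)|\le C\epsilon p(t),\qquad|\bar p(t)/p(t)-1|\le C\epsilon\Lambda/s\qquad(|t-\theta|\le s).\tag{A.12}$$

*Proof.* Let $\Omega_n$ be the event that
$$\Big|\sum_i\psi(X_i)1_I(X_i)-n\int_I\psi f\Big|\le C\sqrt{nh\log n}$$
for $\psi\in\{1,\sigma^2\}$ and all intervals $I\subset[0,1]$ of length at most $2h$. Apply Bernstein's inequality to the $O(n^2)$ intervals of length at most $4h$ with endpoints in $\mathbb Z/n$, and bracket the other intervals by these. This gives $P(\Omega_n)\ge1-1/n$ for large $C$.

A function of bounded variation which vanishes outside such an interval is a signed mixture of indicators of subintervals. The total weight is bounded by a constant times its variation. Apply this to $K_r((\cdot-v)/h)$, to its square, and to $K_r((\cdot-v)/h)\{m(\cdot)-m(v)\}$, whose variation is $O(h)$. On $\Omega_n$, uniformly in $v$, the denominator of $\hat m(v)$ equals $nh\{\bar f(v)+O(s\Lambda)\}$, condition (V2) holds, and
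$$|\bar\mu_v-\mu_v|\le Chs\Lambda,\qquad|\bar s_v-s_v|\le Cs^2\Lambda.$$

Thus $\bar T_v=(t-\bar\mu_v-bV)/\bar s_v$ satisfies $|\bar T_v-T_v|\le C\Lambda(h+s|T_v|)$. If $|T_v|\le2\Lambda$, this is $O(\epsilon/s)$, and $\varphi$ varies between $T_v$ and $\bar T_v$ by a factor $1+O(\epsilon\Lambda/s)$. If $|T_v|>2\Lambda$, then $\bar T_v$ has the same sign and $|\bar T_v|>\Lambda$. This case contributes $O(n^{-4})$ to $|\bar H-H|$ and $O(n^{-4}/s)$ to $|\bar p-p|$.

The proof of (A.4) used only the window and $w\ge h$. Hence $\epsilon p(t)\ge cn^{-2}$, and (A.12) follows. Finally, (A.4) and (A.12) give $\bar H(\theta-C\epsilon)<x<\bar H(\theta+C\epsilon)$ for large $C$. $\square$

To prove Theorem 3.2, take $w=\min\{1,c_0S/L\}\asymp S$. We may assume that $\eta+\beta$ is small, since otherwise (3.2) is trivial. Then
$$\epsilon\Lambda/s\le C\eta(\eta+\beta),\qquad\epsilon\sqrt n\le C(\eta+\beta).$$
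On $\Omega_n$, Theorem 3.1(a) applies. Lemmas A.3, A.4 and A.6 give
$$\frac{|\bar\theta-\theta|}\tau+\Big|\frac{\bar p(\bar\theta)}{p(\theta)}-1\Big|+\Big|\frac{\rho(\bar\theta)}{\rho(\theta)}-1\Big|\le C(\eta+\beta).\tag{A.13}$$

It remains to replace $\rho(\bar\theta)$ by a non-random number. We use Poissonization, a standard device for such functionals [see e.g. Mason and Polonik (2009)]. Form the variables $D_j$ at the level $\bar\theta$, and put
$$R_j=\min\{E[D_j^2\mid\text{design}],C_1\kappa^2\}.$$
For large $C_1$, Lemma A.5 gives $\sum R_j=\rho^2(\bar\theta)$ on $\Omega_n$. Each $R_j$ is a function of the unordered design points in $\mathcal B_{j-1}\cup\mathcal B_j\cup\mathcal B_{j+1}$.

Replace the design by a Poisson process of intensity $nf$, and let $\bar\rho^2$ be the resulting expectation of $\sum R_j$. Within each residue class modulo three, the $R_j$ are now independent. Bernstein's inequality gives
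$$\Big|\sum R_j-\bar\rho^2\Big|\le C(\bar\rho\kappa\Lambda+\kappa^2\Lambda^2)$$
outside an event of probability $n^{-2}$. The process has exactly $n$ points with probability at least $c/\sqrt n$. Hence the same inequality holds for the original design outside an event of probability $Cn^{-3/2}$.

On $\Omega_n$ this inequality implies $|\rho(\bar\theta)-\bar\rho|\le C\kappa\Lambda\le C\eta\rho(\bar\theta)$, by (A.9). Put $\bar\tau=\bar\rho/\bar p(\bar\theta)$. By (A.13), with probability at least $1-C/n$, the laws $\mathcal N(\theta,\tau^2)$ and $\mathcal N(\bar\theta,\bar\tau^2)$ have Kolmogorov distance $O(\eta+\beta)$. Averaging (3.1) over the design proves (3.2), since $1/n\le\eta$. $\square$

### Proof of Theorem 3.3

We begin with (a). The assumptions give $h\le Cs$ and $S=O(n^{-2/9})$. With $A$ as in Lemma A.6 and $\delta<\min\{x,1-x\}$, take
$$w=c_1S/L+8A^2h\asymp S,\qquad r=(nS)^{-1/2}.$$
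Then $Lw\le c_1b+Bs$ for a constant $B$. Moreover $\beta=O(h^{1/6})$, and $\beta/\eta\le C\sqrt{\log n}\,S^{3/2}/h\to0$. Hence
$$r\le Cs,\qquad r\Lambda/s\asymp\eta,\qquad\beta+\epsilon/r=o(\min\{1,\eta\}),\qquad\epsilon\Lambda/s\to0.\tag{A.14}$$
The upper bound follows from Theorem 3.2. By Lemma A.2, condition (A.3) holds on $\Omega_n$ for large $n$ and every $m\in\mathcal M_L$. All conditional estimates below are uniform on $\Omega_n$.

*Choice of the regression function.* Consider $m(v)=L(v-a)_+$ for $a\in[x/2,(1+x)/2]$. Write $\bar p=p_1+p_2$, where $p_1$ is the contribution of $v\le a-h$. On that range $\bar\mu_v=0$.

For $v>a-h$ we have $|\bar\mu_v-L(v-a)|\le Ch\le Cs$, so
$$\varphi(\bar T_v)+|\varphi'(\bar T_v)|\le C\exp\{-c(t-bV-L(v-a))^2/s^2\}.$$
Integration over $v$ gives
$$p_2\le C,\qquad|p_2'|\le C/s.\tag{A.15}$$
By (W2), $P(b(1-V)\le s)\ge c(s/S)^2$. For $t=b+zs$ with $z\ge0$, it follows that
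$$csS^{-2}e^{-Cz^2}\le p_1(t)\le Cs^{-1}e^{-cz^2},\qquad-p_1'(t)\ge czp_1(t)/s.\tag{A.16}$$
Here $sS^{-2}\ge ch^{-1/3}\ge cn^{1/9}$ and $s^{-1}\le\sqrt n$. Thus, for large $n$, there is a unique $t_a>b$ with $p_1(t_a)=1$, and $t_a-b\asymp s\Lambda$.

The function $a\mapsto\bar H(t_a)$ is continuous. It equals $a+o(1)$ uniformly, because $t_a\to0$ and $(t_a-b)/s\to\infty$. We can therefore choose $a=a_n$ with $\bar H(t_a)=x$. For this function,
$$p_1(\bar\theta)=1,\qquad\bar\theta-b\asymp s\Lambda.$$

For $|t-\bar\theta|\le s/2$, Lemmas A.3 and A.6 give $p(t)/\bar p(t)\to1$ and
$$|E\hat H(t)-\bar H(t)|\le C\beta\rho(t)+C\epsilon\bar p(t),\qquad cr^2\le\rho^2(t)\le C\bar p(t)r^2.\tag{A.17}$$
On $[\bar\theta-s/(2\Lambda),\bar\theta+s/2]$ we have
$$\bar p(t)\asymp1,\qquad\rho(t)\asymp r,\qquad\ell(t)\le C\sqrt{h/S}.\tag{A.18}$$
The first relation follows from (A.4), (A.15) and the monotonicity of $p_1$. The other two then follow from (A.17) and (A.11). In particular, $\ell(t)$ is bounded and is $o(\eta)$.

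Let $F$ be the unconditional distribution function of $\hat m_I(x)$. If the lower bound fails, then along a subsequence there are increasing affine functions $\lambda_n$ with
$$\sup_t|F(t)-\Phi(\lambda_n(t))|=o(\min\{1,\eta\}).\tag{A.19}$$
Passing to a further subsequence, we may assume that $\eta$ is bounded or tends to infinity.

*Case 1: $\eta$ is bounded.* Define $t_\pm$ by $\bar H(t_\pm)=x\pm c_3r$, and put $u_\pm=|t_\pm-\bar\theta|$. For a small constant $c_3$, (A.14) and (A.18) give $u_\pm\asymp r$ and $u_\pm\le s/(2\Lambda)$.

By (A.15) and (A.16), $\bar p'\le C/s$ on $[\bar\theta,t_+]$ and $\bar p'\le-c\Lambda/s$ on $[t_-,\bar\theta]$. Hence
$$\bar p(\bar\theta)u_-+c\Lambda u_-^2/s\le c_3r\le\bar p(\bar\theta)u_++Cu_+^2/s.$$
Since $\Lambda\to\infty$, this implies
$$u_+/u_-\ge1+c\eta.\tag{A.20}$$

On the other hand, Lemma A.4 gives $\rho(t_\pm)/\rho(\theta)=1+o(\eta)$. By (Q3), (A.14), (A.17) and (A.18), the conditional probabilities of $\{\hat m_I(x)\le t_\pm\}$ are $\Phi(\pm c_3r/\rho(\theta))+o(\eta)$. At $\bar\theta$ the conditional probability is $1/2+o(\eta)$. Averaging gives
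$$F(t_\pm)=\tfrac12\pm\pi_n+o(\eta),\qquad F(\bar\theta)=\tfrac12+o(\eta),$$
with $\pi_n$ bounded away from $0$ and $1/2$. By (A.19), $\lambda_n(\bar\theta)=o(\eta)$ and $\lambda_n(t_\pm)=\pm\Phi^{-1}(1/2+\pi_n)+o(\eta)$. As $\lambda_n$ is affine, $u_+/u_-=1+o(\eta)$. This contradicts (A.20).

*Case 2: $\eta\to\infty$.* For $t\in[\bar\theta,\bar\theta+s/2]$, put $Q=(\hat H(t)-E\hat H(t))/\rho(t)$. Apply Rosenthal's inequality separately to the even and the odd $D_j$. By (A.18), $E|Q|^3\le C$. Thus
$$EQ_+=EQ_-=\tfrac12E|Q|\ge\frac1{2E|Q|^3}\ge c.$$
Together with $EQ^2=1$, this gives $P(Q>c)\ge c$ and $P(Q<-c)\ge c$.

For $t\in[\bar\theta,\bar\theta+c_4r]$, with $c_4$ small, we have $|E\hat H(t)-x|/\rho(t)\le Cc_4+o(1)$. Hence $F$ is bounded away from zero and one on this interval. By (A.19), $\lambda_n$ is bounded there, so its slope is $O(1/r)$.

Now put $t_1=\bar\theta-r/\sqrt\eta$. Then $\lambda_n(t_1)$ is bounded. By (A.14), $\bar\theta-t_1=o(s)$ and $(\bar\theta-t_1)\Lambda/s\asymp\sqrt\eta$. Therefore (A.16) gives $\bar p(t_1)\ge e^{c\sqrt\eta}$. Integrating over $[t_1,t_1+s/\Lambda]$ and using (A.4) gives $x-\bar H(t_1)\ge c\bar p(t_1)s/\Lambda$. By (A.14) and (A.17),
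$$\frac{x-E\hat H(t_1)}{\rho(t_1)}\ge\frac{c\sqrt{\bar p(t_1)}}\eta-C\beta\longrightarrow\infty.$$
Chebyshev's inequality yields $F(t_1)\to0$, which contradicts (A.19). This proves (a).

In (b), sufficiency follows from Theorem 3.2. If the condition fails, then $S=O(h\log n)$ along a subsequence. Since $h=O(n^{-1/3})$, we have $S\log n=O(h^{2/3})$ along this subsequence. The proof of (a) then shows that $\Delta_n(x)$ does not tend to zero. $\square$

### Proof of Theorem 3.4

By Theorem 3.1 and (A.13), it suffices to evaluate $\tau$ in probability. We work on $\Omega_n$. Let $G$ be the distribution function of $V$. The set
$$J^*=\{v:|m(v)-m(x)|\le4b\}$$
is an interval of length $l\ge cb$.

By (3.3), $|\mu_v-m(v)|+s_v\Lambda=o(b)$ uniformly in $v$. Hence, uniformly for $|t-m(x)|\le b$,
$$H(t)=\int_0^1G\Big(\frac{t-m(v)}b\Big)dv+o(l),\qquad bp(t)=\int_0^1K_d\Big(\frac{t-m(v)}b\Big)dv+o(l).\tag{A.21}$$
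Indeed, on $\{|Z|\le\Lambda\}$, replacing $\mu_v+s_vZ$ by $m(v)$ changes the integrands by $o(1)$ on $J^*$ and does not change them elsewhere. The complementary event has probability $O(n^{-4})$.

In case (a), $l\asymp b^{1/\alpha}$. The substitution $v=x+(b/a)^{1/\alpha}u$ gives, for $|y|\le1$,
$$(a/b)^{1/\alpha}\{H(m(x)+yb)-x\}\to\int\{G(y-\operatorname{sign}(u)|u|^\alpha)-1\{u<0\}\}du.$$
The limit is strictly increasing in $y$ and vanishes at $y_0=0$.

In case (b), $l\asymp1$ and $H(m(x)+yb)\to x_1+(x_2-x_1)G(y)$. This limit equals $x$ at a unique $y_0\in(-1,1)$.

In both cases $\theta=m(x)+y_0b+o(b)$. Define the non-random function
$$k(v)=K_d\big(y_0+\{m(x)-m(v)\}/b\big).$$
It vanishes outside $J^*$ and has Lipschitz constant $O(1/b)$. Also $\int k\asymp\int k^2\asymp l$. By (A.21), $bp(\theta)=(1+o(1))\int k$.

To evaluate the variance, write
$$I_v(\theta)=G\Big(\frac{\theta-\mu_v}b\Big)-\frac{k(v)s_v\Sigma_v}b+R_v.$$
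For $v\in J^*$, Taylor's formula and $E\Sigma_v^4\le C$ give $ER_v^2=o(s^2/b^2)$ uniformly. For $v\notin J^*$ and large $n$, we have $|R_v|\le1\{s_v|\Sigma_v|\ge b\}$. Lemma A.1(a) then gives $ER_v^2\le Cs^6/b^4=o(ls^2/b^2)$. By (A.2),
$$\operatorname{Var}\int_0^1R_v\,dv=o\{l/(nb^2)\}.$$

The integrated linear term has variance $b^{-2}\sum_i\sigma^2(X_i)(\int kW_i)^2$. The numbers $n\int kW_i$ are bounded, and they vanish unless $X_i$ is within $h$ of $J^*$. For $X_i\in[2h,1-2h]$ they equal $k(X_i)/f(X_i)+o(1)$ uniformly, by the continuity of $f$ and $h=o(b)$. Only $O(nh)=o(nl)$ design points lie outside $[2h,1-2h]$. Consequently,
$$nb^2\rho^2(\theta)=\frac1n\sum_i\frac{k^2(X_i)\sigma^2(X_i)}{f^2(X_i)}+o(l)=\int_0^1\frac{k^2\sigma^2}f+o_P(l),$$
where the last step uses Chebyshev's inequality and $nl\to\infty$. Thus
$$n\tau^2=(1+o_P(1))\,\frac{\int_0^1k^2\sigma^2/f}{(\int_0^1k)^2}.$$
In case (a), the substitution above gives the stated variance. In case (b), it follows by dominated convergence, since $k\to K_d(y_0)1_{[x_1,x_2]}$ pointwise. $\square$
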